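# Does Fusion Survive Certification? Provable Collapse of Certified Multi-modal Models to Additive Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

MMCert makes a multi-modal model certifiably robust by voting over random sub-samples of each modality. The model inside the vote may fuse its modalities in any way. We ask how much of this fusion remains in the predictions that are actually certified. The answer depends on the attack budget $r_i$ and on the *redundancy* $\eta_i$ of each modality, a spectral parameter of the data that equals 1 for independent elements. If $r_i\gg\eta_i$ for every $i$, a classifier that adds one table entry per element reproduces almost all certified predictions, and certifies them against almost the same budget. For two modalities, almost all certified predictions are those of a late-fusion classifier as soon as $r_1r_2\gg\eta_1\eta_2$. This threshold is tight up to a constant. The bounds do not depend on the base model, the sub-sample sizes, the input size or the number of classes. Our main tool extends the Hájek approximation of a sub-sampled statistic to spectrally independent data, with an error of the optimal order $k/n$.

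## 1. Introduction

Multi-modal models are useful largely because one modality can change the meaning of another. Their architectures therefore contain fusion layers, such as cross-modal attention. These models are also exposed to attackers who perturb several modalities at once.

Wang et al. [1] proposed MMCert, a certified defense against an attacker who modifies up to $r_i$ basic elements of the $i$-th modality. It keeps $k_i$ random elements of each modality, runs a base model on them, and outputs the most likely label. The base model is arbitrary, so MMCert appears to put no restriction on fusion. We ask whether that is so: *when can a prediction certified by MMCert depend on an interaction between the modalities?*

**Our work.** We show that the certificate itself restricts fusion. If modality $i$ has $n_i$ elements, a certificate needs a vote margin of order $\sum_i r_ik_i/n_i$. We prove that the non-additive part of the vote has standard deviation $O(\sum_i\eta_ik_i/n_i)$. All interactions together thus move the vote about as much as an attack with budget $(\eta_1,\dots,\eta_T)$. Both quantities are linear in the $k_i$, so tuning the sub-sample sizes cannot help.

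Our contributions are as follows.

- We linearize sub-sampled ensembles on dependent data (Theorem 1).
- We show that MMCert collapses to an additive classifier when all budgets are large relative to the redundancies (Theorem 2). For two labels, certified predictions become additive under every other element-wise noise as well, up to a logarithmic factor in the budget (Theorem 4).
- We find the threshold $r_1r_2\asymp\eta_1\eta_2$ for certifying cross-modal interactions (Theorems 3 and 5).

## 2. Background and Related Work

### 2.1. Certified Defenses and Their Limits

MMCert extends randomized ablation [2], a form of randomized smoothing [3, 4]. Known limitations of smoothing include the decay of the certified radius with dimension [5] and the shrinking of decision regions [6].

The work closest to our question is by Delattre et al. [7]. They report that an MMCert-style baseline certifies no example in an interaction-only subset of Hateful Memes. Their informal explanation is that the chance of keeping all necessary cues decays multiplicatively across modalities. We prove a statement of this kind for all base models and all sub-sample sizes. Measuring fusion by comparison with a sum of unimodal scores is an idea of Hessel and Lee [8].

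### 2.2. Linearization of Sub-sampled Statistics

For independent elements, an average over $k$-subsets is within $O(k/n)$ of its additive (Hájek) projection [9, 10]. Ritzwoller and Syrgkanis [11] prove high-probability versions for i.i.d. data.

Our dependence condition is a per-modality form of spectral independence [12]. Under it, the local-to-global argument [13, 14] shows that such an average is within $O(\sqrt{k/n})$ of a constant. That error is too large for us, because the required margin is linear in $k/n$. Finer decompositions are known for strong two-sided high-dimensional expanders [15] and for one step of the walk on one-sided expanders [16]. Chandrasekaran et al. [17] use localization schemes for low-degree learning under dependent distributions. To our knowledge, the $O(k/n)$ bound under spectral independence alone is new. Our proof applies one variance inequality twice, in the spirit of second-order Poincaré inequalities [18].

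## 3. Problem Formulation

### 3.1. Threat Model

An input is $\mathbf M=(\mathbf m_1,\dots,\mathbf m_T)$, where $\mathbf m_i=(x_j)_{j\in J_i}$. The index sets $J_i$ are disjoint, $|J_i|=n_i$, and each modality has a finite alphabet. The attacker modifies at most $r_i$ elements of $\mathbf m_i$, where $1\le r_i\le n_i$. We write $\mathbf R=(r_1,\dots,r_T)$ and denote the set of reachable inputs by $\mathcal S(\mathbf M,\mathbf R)$.

### 3.2. Certified Predictions

MMCert draws independent uniform subsets $S_i\subseteq J_i$ of sizes $k_i\ge1$. Let $S=\bigcup_iS_i$ and $Z=(S,x_S)$, and put $q_j=k_i/n_i$ for $j\in J_i$. For a base model $g$, let $p_c(\mathbf M)=\Pr(g(Z)=c\mid\mathbf M)$. The ensemble is $G(\mathbf M)=\arg\max_cp_c(\mathbf M)$.

We call $\mathbf M$ *certified* if, with $A=G(\mathbf M)$,

$$p_A(\mathbf M)-p_c(\mathbf M)\ \ge\ 2\left(1-\prod_{i=1}^T\frac{\binom{n_i-r_i}{k_i}}{\binom{n_i}{k_i}}\right)\quad\text{for all }c\ne A.\tag{1}$$

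This is the modification certificate of [1, Theorem 1] with exact probabilities. Its Monte Carlo version implies (1) whenever the confidence bounds hold.

A classifier is *late-fusion* if its class scores have the form $\sum_i\psi_{i,c}(\mathbf m_i)$. It is *additive* if they have the form $\sum_j\psi_{j,c}(x_j)$. Ties are broken in a fixed order.

### 3.3. Redundancy

Clean inputs follow a distribution $\mu$. A *pinning* of $\mu$ is a distribution obtained by conditioning on the values of some elements, possibly none.

**Definition.** The distribution $\mu$ has *redundancy* $(\eta_1,\dots,\eta_T)$, with all $\eta_i\ge1$, if for every pinning $\nu$, every $i$ and all real functions $u_j$,

$$\operatorname{Var}_\nu\Big(\sum_{j\in J_i}u_j(x_j)\Big)\le\eta_i\sum_{j\in J_i}\operatorname{Var}_\nu\big(u_j(x_j)\big).\tag{2}$$

Informally, $\eta_i$ counts how many elements of modality $i$ can carry the same information.

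- Every distribution satisfies (2) with $\eta_i=n_i$.
- If the elements form independent clusters, each with at most $b$ elements of modality $i$, then $\eta_i=b$ works. Independent RGB–depth pixel pairs thus have redundancy $(1,1)$, however dependent each pair is.
- Many Markov random fields have redundancy bounded independently of their size [12].

Put $\theta_i=\eta_i/r_i$, and number the modalities so that $\theta_1\ge\theta_2\ge\dots\ge\theta_T$. From now on, $\mathbf M\sim\mu$.

## 4. Our Analysis

### 4.1. Linearize the Ensemble

Define
$$\rho=\sum_{i\ge1}\frac{\eta_ik_i}{n_i},\qquad\rho'=\sum_{i\ge2}\frac{\eta_ik_i}{n_i}.$$

**Theorem 1 (Linearization).** *Let $f(Z)$ be any real function of the sub-sample. Put $\sigma^2=\operatorname{Var}f(Z)$ and $F(\mathbf M)=\mathbb E[f(Z)\mid\mathbf M]$.*

*(a) Let $a_j(v)=\mathbb E[f(Z)\mid j\in S,\ x_j=v]$. If $\rho\le1/30$, then*
$$\operatorname{Var}\Big(F-\sum_jq_j\,a_j(x_j)\Big)\le(17\rho\sigma)^2.$$

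*(b) If $T\ge2$, then for all sub-sample sizes there are functions $\phi$ and $\ell_j$ with*
$$\mathbb E\Big(F-\phi(\mathbf m_1)-\sum_{j\notin J_1}q_j\,\ell_j(x_j)\Big)^2\le234\,\rho\rho'\sigma^2.$$

*Proof.* See Appendix A. ∎

The idea is that a sub-sample $t\approx1/(3\rho)$ times larger than $Z$ is still too small to predict any function of $\mathbf M$ well. So anything that it estimates accurately must be nearly constant. It estimates the first-order effect of element $j$, which must therefore be nearly a function of $x_j$ alone. Once these effects are subtracted, it estimates the rest of $F$ to within $O(\sigma/t)$, so the rest is nearly constant too.

### 4.2. Collapse to an Additive Classifier

**Theorem 2 (Additive collapse).** *Fix any base model, any sub-sample sizes and any $\varepsilon\in(0,1)$. There is an additive classifier $G_{\rm add}$ such that, outside a set of inputs of probability at most $25\theta_1/\varepsilon$, every certified $\mathbf M$ satisfies*
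$$G_{\rm add}(\mathbf M')=G(\mathbf M)\quad\text{for all }\mathbf M'\in\mathcal S(\mathbf M,(1-\varepsilon)\mathbf R).$$
*For $\varepsilon=1/2$, the same holds with the probability bound $(55\theta_1)^2$.*

*Proof.* See Appendix B. ∎

The classifier is explicit. Apart from one case in which a constant classifier suffices, its scores are

$$L_c(\mathbf M)=o_c+\sum_jq_j\Pr\big(g(Z)=c\mid j\in S,\ x_j\big),\tag{3}$$

where the offset $o_c$ makes $\mathbb EL_c=\mathbb Ep_c$. Given this table, prediction and certification need one pass over the input and no call to $g$.

**Segmentation.** Apply Theorem 2 to each output pixel and average. Some additive segmentation model then has expected Certified Pixel Accuracy, at budget $(1-\varepsilon)\mathbf R$, at most $25\theta_1/\varepsilon$ below that of MMCert at budget $\mathbf R$.

### 4.3. Collapse to Late Fusion

Theorem 2 says nothing if one modality is very redundant or only lightly attacked. Cross-modal interactions disappear under a weaker condition.

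**Theorem 3 (Late-fusion collapse).** *Let $T\ge2$. For any base model and any sub-sample sizes, there is a late-fusion classifier $G_{\rm late}$ with*
$$\Pr\big(\mathbf M\text{ is certified and }G(\mathbf M)\ne G_{\rm late}(\mathbf M)\big)\le226\,\frac{\eta_1\eta_2}{r_1r_2}.$$
*Its scores are additive in the elements of all modalities other than the first.*

*Proof.* See Appendix B. ∎

Hence, if the certified accuracy of MMCert exceeds the best *clean* late-fusion accuracy by $\delta$, then $r_1r_2\le226\,\eta_1\eta_2/\delta$.

### 4.4. Other Smoothing Distributions

Suppose that each element $x_j$ of modality $i$ is independently replaced by a draw from an arbitrary distribution $P_i(\cdot\mid x_j)$. This covers masking, random substitution and Gaussian noise. Let there be two labels, and let $G$ output the more likely one.

A *Neyman–Pearson certificate* at $\mathbf M$ is a number $\underline p\le p_A(\mathbf M)$ with the following property. Every randomized base model that outputs $A$ with probability at least $\underline p$ at $\mathbf M$ does so with probability at least $1/2$ throughout $\mathcal S(\mathbf M,\mathbf R)$. A Clopper–Pearson bound from $N$ samples at error level $\alpha\le1/2$ always satisfies $\underline p\le\alpha^{1/N}\le1-1/(2N)$.

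**Theorem 4 (Element-wise noise).** *For any such noise and any base model, there is an additive classifier that agrees with $G$ on all inputs having a Neyman–Pearson certificate $\underline p\le1-1/(2N)$, apart from a set of probability at most $\big(480\,\theta_1(1+\ln N)\big)^2$.*

*Proof.* See Appendix C. ∎

## 5. Evaluation

We evaluate the bounds analytically, on a task that requires fusion.

### 5.1. Setup

**Task.** Fix budgets $r_1,r_2$, numbers $\kappa_1,\kappa_2\ge24$, and an integer $Q\ge\max_i\kappa_i$. Put $n_i=Qr_i$ and $\beta_i=\sqrt{\kappa_i/n_i}$. Draw independent uniform signs $\xi_1,\xi_2$. Given these, the elements are independent signs, with mean $\beta_i\xi_i$ in modality $i$. The label is $\xi_1\xi_2$.

**Model.** We take $k_1=k_2=1$ and let $g$ multiply the two sampled signs.

### 5.2. Results

**Theorem 5 (Tightness).** *This task has redundancy $(1+\kappa_1,1+\kappa_2)$, and every late-fusion classifier has clean accuracy at most $3/4$ on it. If $r_1r_2\le\kappa_1\kappa_2/256$, then MMCert with certificate (1) has certified accuracy at least $0.9$.*

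*Proof.* See Appendix D. ∎

**The threshold is a hyperbola.** Theorems 3 and 5 match up to a constant factor in $r_1r_2$, for every ratio of the budgets. In particular, an interaction can be certified with $r_2$ far above $\eta_2$, provided that $r_1$ is correspondingly far below $\eta_1$.

**The obstacle is the defense.** On the same task, take the majority sign of each modality and multiply the two results. With probability at least $0.9$, this classifier is correct and withstands any attack on fewer than $\sqrt{n_i\kappa_i}/4$ elements of each modality $i$ (Appendix D). These budgets grow without bound with $Q$, while the limit in Theorem 3 stays fixed.

**Limitations.** We do not claim that the constants or the tail probabilities are optimal. Natural images and audio can be highly redundant, so our bounds make no numerical prediction about the benchmarks in [1]. If the data are a mixture of scenes with independent sensor noise, the theorems apply within each scene with $\eta_i=1$, but the additive classifier then depends on the scene.

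## 6. Conclusion

MMCert accepts any fusion model, but it can certify an interaction only to the extent that the data encode it redundantly. Beyond the hyperbola $r_1r_2\asymp\eta_1\eta_2$, almost all of its certified predictions are those of late fusion. When every budget is large relative to its redundancy, a table of per-element scores does essentially as well.

## Appendix A. Proof of Theorem 1

Random index sets are always independent of $\mathbf M$, uniform within each modality, and independent across modalities. We write $\|\cdot\|$ for the $L^2$ norm and $\operatorname{sd}$ for the standard deviation.

### A.1. Small Sub-samples Predict Little

The first lemma is the variance-conservation argument of [13, 14], applied modality by modality.

**Lemma 1.** *Let $\nu$ be a pinning and $h(\mathbf M)$ a real function. Let $W$ have $K_i\ge0$ indices in modality $i$, and put $\tau=\sum_i\eta_iK_i/n_i$. Let $u(W,x_W)$ be any real function. Under $\nu$:*

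*(a) $\sum_{j\in J_i}\operatorname{Var}\mathbb E[h\mid x_j]\le\eta_i\operatorname{Var}h$.*

*(b) If $\tau\le1/3$, then $\operatorname{Var}h\le2\,\mathbb E(h-u)^2$. This remains true if $W$ is conditioned to contain a given index whose value is fixed by $\nu$.*

*(c) $\operatorname{Var}\mathbb E[u\mid\mathbf M]\le2\tau\operatorname{Var}u$.*

*Proof.* (a) Call the left side $B$. By Cauchy–Schwarz and (2),
$$B=\operatorname{Cov}\Big(h,\sum_{j\in J_i}\mathbb E[h\mid x_j]\Big)\le\sqrt{\operatorname{Var}h\cdot\eta_iB}.$$

(b) Suppose $\tau<1$, and reveal the indices of $W$ with their values one at a time. At a step in modality $i$, the new index is uniform over at least $n_i-K_i\ge(1-\tau)n_i$ indices. The current law of $\mathbf M$ is a pinning. By (a), the step lowers the expected conditional variance of $h$ by at most $\eta_i\operatorname{Var}h/((1-\tau)n_i)$. Summing over the steps gives
$$\operatorname{Var}\mathbb E[h\mid W,x_W]\le\frac{\tau}{1-\tau}\operatorname{Var}h.\tag{4}$$
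For $\tau\le1/3$, even the best predictor therefore has mean squared error at least $\frac12\operatorname{Var}h$. In the conditioned version, reveal the given index first. Its value is fixed, so that step removes no variance.

(c) The claim is trivial if $\tau\ge1/2$. Otherwise take $h=\mathbb E[u\mid\mathbf M]$. By (4),
$$\operatorname{Var}h=\operatorname{Cov}\big(\mathbb E[h\mid W,x_W],u\big)\le\sqrt{2\tau\operatorname{Var}h\cdot\operatorname{Var}u}.\qquad∎$$

### A.2. Sampling Without Replacement

In this subsection the input is fixed, so only index sets are random. For a uniform $k$-subset $S$ of an $n$-set, $k\ge1$, and numbers $y_j$ with mean $\bar y$,
$$\operatorname{Var}\sum_{j\in S}y_j=\frac{k(n-k)}{n(n-1)}\sum_j(y_j-\bar y)^2\le\frac kn\sum_jy_j^2.\tag{5}$$

We use the classical orthogonal decomposition of functions on $k$-subsets; see [19, 20].

**Fact.** *Let $k\le K\le n/2$. Under the uniform measure, functions on $k$-subsets split orthogonally as $\mathcal H_0\oplus\dots\oplus\mathcal H_k$, where $\mathcal H_0\oplus\dots\oplus\mathcal H_d$ is spanned by the indicators $\mathbb 1[D\subseteq S]$ with $|D|\le d$. For a $K$-subset $W$, let $Uf(W)$ be the average of $f$ over the $k$-subsets of $W$. Then $U^*U$ acts on $\mathcal H_d$ as the scalar*
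$$\prod_{e=0}^{d-1}\frac{(k-e)(n-K-e)}{(K-e)(n-k-e)}\le(k/K)^d.$$

For several modalities we take tensor products of these spaces. A function $f(S)$ then splits orthogonally as $f=\bar f+f^{(1)}+f^{(2)}$, into parts of total degree $0$, $1$ and at least $2$. The linear part is
$$f^{(1)}(S)=\sum_{j\in S}\gamma_j,\qquad\gamma_j=\frac{n_i-1}{n_i-k_i}\big(\mathbb E[f\mid j\in S]-\bar f\big)\quad(j\in J_i).\tag{6}$$
The $\gamma_j$ sum to zero within each modality.

Let $t$ be a positive integer with $tk_i\le n_i/2$ for all $i$, and let $W=\bigcup_iW_i$ have sizes $tk_i$. Let $U_tf(W)$ be the average of $f(S)$ over $S\subseteq W$. It has mean $\bar f$. By the Fact, $U_t$ sends the three parts of $f$ to orthogonal functions, and
$$\operatorname{Var}U_tf\le\frac{\|f^{(1)}\|^2}{t}+\frac{\|f^{(2)}\|^2}{t^2}.\tag{7}$$

**Lemma 2.** *Let $t$ be even. For $j\in W$, let $\gamma_j^W$ be the coefficient (6) of the restriction of $f$ to subsets of $W$, with $W_i$ in the role of $J_i$. Then*
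$$\sum_jq_j\,\mathbb E\big[(\gamma_j^W-\gamma_j)^2\mid j\in W\big]\le\frac{4\operatorname{Var}f}{t}.$$

*Proof.* Let $\bar\gamma_i$ be the mean of $\gamma_j$ over $j\in W_i$. Let $e_j^W$ be the coefficient (6) of the restriction of $f^{(2)}$. By linearity, $\gamma_j^W-\gamma_j=e_j^W-\bar\gamma_i$ for $j\in W_i$. Since $\Pr(j\in W)=tq_j$ and $\sum_{j\in W_i}e_j^W=0$, the left side of the lemma equals
$$\sum_ik_i\,\mathbb E\bar\gamma_i^{\,2}+\frac1t\,\mathbb E\sum_{j\in W}(e_j^W)^2.\tag{8}$$

We have $U_tf^{(1)}=\sum_ik_i\bar\gamma_i$, a sum of independent centered terms. As $k_i\le k_i^2$, the first term of (8) is at most $\operatorname{Var}U_tf^{(1)}\le\|f^{(1)}\|^2/t$.

For the second term, let $V\subseteq W$ contain a random half of each $W_i$, and apply the Fact inside $W$. The operator $U_{t/2}$ sends the linear part of the restricted $f^{(2)}$ to $\frac2t\sum_{j\in V}e_j^W$. By orthogonality and the equality in (5),
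$$\operatorname{Var}\big(U_{t/2}f^{(2)}(V)\mid W\big)\ge\frac4{t^2}\cdot\frac14\sum_{j\in W}(e_j^W)^2.$$
Unconditionally, $V$ is uniform with sizes $tk_i/2$. By (7), the left side has expectation at most $4\|f^{(2)}\|^2/t^2$. So the second term of (8) is at most $4\|f^{(2)}\|^2/t$. ∎

### A.3. Completing the Proof

Assume first that $\rho\le1/30$. Let $t$ be the largest even integer with $t\le1/(3\rho)$. Then $t\ge10$, so $1/(3\rho)<t+2\le1.2t$ and $1/t\le3.6\rho$. Also $tk_i\le n_i/3$, and Lemma 1(b) applies to $W$ with sizes $tk_i$.

Write $f_{\mathbf M}(S)=f(S,x_S)$. Its mean over $S$ is $F(\mathbf M)$, and $\mathbb E_{\mathbf M}\operatorname{Var}_Sf_{\mathbf M}\le\sigma^2$. Let $\gamma_j(\mathbf M)$ be its coefficients (6), and define
$$\ell_j(x_j)=\mathbb E[\gamma_j(\mathbf M)\mid x_j].$$

**Step 1: the coefficients are nearly local.** The estimate $\gamma_j^W$ is a function of $(W,x_W)$. Apply Lemma 1(b) to $h=\gamma_j$, with $x_j$ pinned and $W$ conditioned to contain $j$. Averaging over $x_j$ gives
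$$\mathbb E(\gamma_j-\ell_j)^2\le2\,\mathbb E\big[(\gamma_j-\gamma_j^W)^2\mid j\in W\big].$$
Lemma 2, applied for each $\mathbf M$, now yields
$$\sum_jq_j\,\mathbb E(\gamma_j-\ell_j)^2\le8\sigma^2/t.\tag{9}$$

**Step 2: the remainder is nearly constant.** Let $\tilde f_{\mathbf M}(S)=f_{\mathbf M}(S)-\sum_{j\in S}\ell_j(x_j)$. Its mean over $S$ is $F-\sum_jq_j\ell_j$, and $\tilde f_{\mathbf M}^{(2)}=f_{\mathbf M}^{(2)}$. By (5), $\|\tilde f_{\mathbf M}^{(1)}\|^2\le\sum_jq_j(\gamma_j-\ell_j)^2$.

The quantity $U_t\tilde f_{\mathbf M}(W)$ is a function of $(W,x_W)$, and we use it as the predictor in Lemma 1(b). By (7) and (9),
$$\operatorname{Var}\Big(F-\sum_jq_j\ell_j\Big)\le2\Big(\frac{8\sigma^2}{t^2}+\frac{\sigma^2}{t^2}\Big)\le(15.3\,\rho\sigma)^2.\tag{10}$$

**Step 3: part (a).** Let $b_j=\mathbb E[F\mid x_j]$. Fix a modality $i$ and put $q=k_i/n_i$. For $j\in J_i$, (6) gives $\ell_j=\frac{n_i-1}{n_i-k_i}(a_j-b_j)$, that is,
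$$a_j-\ell_j=b_j-\frac{k_i-1}{n_i-1}\,\ell_j.$$
By (2) and Lemma 1(a), $\operatorname{sd}(\sum_{j\in J_i}b_j)\le\eta_i\operatorname{sd}(F)\le\eta_i\sigma$. By (5), $q(1-q)\sum_{j\in J_i}\mathbb E\gamma_j^2\le\sigma^2$. Since $\operatorname{Var}\ell_j\le\mathbb E\gamma_j^2$, condition (2) gives
$$\operatorname{sd}\Big(\frac{k_i-1}{n_i-1}\sum_{j\in J_i}\ell_j\Big)\le\sigma\sqrt{\frac{\eta_iq}{1-q}}\le\frac{\sigma}{\sqrt{29}}\le0.2\,\eta_i\sigma.$$
Multiplying by $q$ and summing over the modalities shows that $\operatorname{sd}(\sum_jq_j(a_j-\ell_j))\le1.2\rho\sigma$. Together with (10), this proves (a).

**Step 4: part (b).** Let $t'\ge t$ be the largest even integer with $t'\le1/(3\rho')$. As before, $1/t'\le3.6\rho'$. Define
$$\hat f_{\mathbf M}(S_2,\dots,S_T)=\mathbb E_{S_1}f_{\mathbf M}(S)-\sum_{j\in S\setminus J_1}\ell_j(x_j).$$
Averaging over $S_1$ deletes the tensor components of positive degree in the first modality and keeps the others. Hence
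$$\|\hat f_{\mathbf M}^{(2)}\|\le\|f_{\mathbf M}^{(2)}\|,\qquad\|\hat f_{\mathbf M}^{(1)}\|^2\le\sum_{j\notin J_1}q_j(\gamma_j-\ell_j)^2.$$

Pin all of $\mathbf m_1$, and let $W$ have sizes $(0,t'k_2,\dots,t'k_T)$. Under this pinning, $U_{t'}\hat f_{\mathbf M}(W)$ is a function of $(W,x_W)$. Apply Lemma 1(b), average over $\mathbf m_1$, and use (7) and (9):
$$\mathbb E\operatorname{Var}\Big(F-\sum_{j\notin J_1}q_j\ell_j\ \Big|\ \mathbf m_1\Big)\le2\Big(\frac{8\sigma^2}{tt'}+\frac{\sigma^2}{t'^2}\Big)\le\frac{18\sigma^2}{tt'}\le234\,\rho\rho'\sigma^2.$$
Taking $\phi(\mathbf m_1)$ to be the conditional mean proves (b) when $\rho\le1/30$.

If $\rho>1/30$, take $\ell_j=0$ and $\phi=\mathbb E[F\mid\mathbf m_1]$. Apply Lemma 1(c) to $u=\mathbb E_{S_1}f_{\mathbf M}$ with $\mathbf m_1$ pinned. This gives $\mathbb E\operatorname{Var}(F\mid\mathbf m_1)\le2\rho'\sigma^2\le60\rho\rho'\sigma^2$. ∎

## Appendix B. Proofs of Theorems 2 and 3

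Put $s=\sum_ir_ik_i/n_i$. Then $\rho\le\theta_1s$ and $\rho'\le\theta_2s$. The product in (1) is at most $\prod_i(1-r_i/n_i)^{k_i}\le e^{-s}$. We may assume that some input is certified. Margins are at most 1, so $s\le\ln2$. Every certified input therefore satisfies
$$p_A-p_c\ge2(1-e^{-s})\ge\max\{1.44\,s,\ 2s-s^2\}\quad\text{for all }c\ne A.\tag{11}$$

We apply Theorem 1 to the functions $f_c(Z)=\mathbb 1[g(Z)=c]$, whose variances sum to at most 1. For any scores $L_c$ and any $\delta>0$, Markov's inequality gives
$$\Pr\big(\exists\,c,c':\ (p_c-p_{c'})-(L_c-L_{c'})\ge\delta\big)\le\frac2{\delta^2}\sum_c\mathbb E(p_c-L_c)^2.\tag{12}$$

**Proof of Theorem 2.** Both claims are trivial unless $\theta_1<1/25$, and in that case $\rho\le(\ln2)/25<1/30$. Take the scores (3). For values of $x_j$ that have probability zero, fill the table with any probability vector. Theorem 1(a) gives
$$\sum_c\mathbb E(p_c-L_c)^2\le(17\theta_1s)^2.$$

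Modifying element $j$ changes $L_A-L_c$ by at most $2q_j$. So the additive classifier outputs $A$ throughout $\mathcal S(\mathbf M,(1-\varepsilon)\mathbf R)$ whenever
$$L_A(\mathbf M)-L_c(\mathbf M)>2(1-\varepsilon)s\quad\text{for all }c\ne A.\tag{13}$$

For the claim about $\varepsilon=1/2$, suppose that a certified input violates (13). By (11), the event in (12) occurs with $\delta=0.44s$. Its probability is at most $2(17\theta_1/0.44)^2\le(55\theta_1)^2$.

For general $\varepsilon$, we may assume $25\theta_1/\varepsilon<1$. There are two cases.

- If $s\le\varepsilon$, the margin in (11) is at least $(2-\varepsilon)s$. A certified input that violates (13) then gives the event in (12) with $\delta=\varepsilon s$. Its probability is at most $2(17\theta_1/\varepsilon)^2\le25\theta_1/\varepsilon$.
- If $s>\varepsilon$, use the constant scores $L_c=\mathbb Ep_c$ instead, which no attack can change. By Lemma 1(c), $\sum_c\operatorname{Var}p_c\le2\rho$. By (11) and (12), this classifier disagrees with a certified prediction with probability at most $4\rho/(1.44s)^2\le2\theta_1/\varepsilon$. ∎

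**Proof of Theorem 3.** Let $L_c$ be the approximation of $p_c$ given by Theorem 1(b), and let $G_{\rm late}=\arg\max_cL_c$. Then
$$\sum_c\mathbb E(p_c-L_c)^2\le234\,\theta_1\theta_2s^2.$$
If $\mathbf M$ is certified and $G_{\rm late}(\mathbf M)\ne A$, then $L_A\le L_c$ for some $c\ne A$. By (11) and (12) with $\delta=1.44s$, this has probability at most $468\,\theta_1\theta_2/1.44^2\le226\,\theta_1\theta_2$. ∎

## Appendix C. Proof of Theorem 4

Let $Y$ be the noisy input, let the labels be $\pm1$, and put $F(\mathbf M)=\mathbb E[g(Y)\mid\mathbf M]$. Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and define
$$D_i=\max_{v,v'}d_H^2\big(P_i(\cdot\mid v),P_i(\cdot\mid v')\big),\qquad\lambda=\frac18\sum_ir_iD_i.$$
The function $F$ ignores modalities with $D_i=0$, so we discard them. If none remain, $G$ is constant and we are done.

**Step 1: a certificate needs a margin.** Let $\mathbf M$ have a certificate $\underline p\le1-1/(2N)$. By the triangle inequality, each element of modality $i$ has a replacement whose noise distribution is at squared Hellinger distance at least $D_i/4$ from its own. Make $r_i$ such replacements in each modality to obtain $\mathbf M'$.

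Let $P$ and $P'$ be the laws of $Y$ at $\mathbf M$ and $\mathbf M'$. Then
$$\int\sqrt{dP\,dP'}\le\prod_i(1-D_i/8)^{r_i}\le e^{-\lambda}.$$
So some event $E$ has $\Delta:=P(E)-P'(E)\ge1-e^{-\lambda}$.

The $[0,1]$-valued test $\frac12+\frac12(\mathbb 1_E-P'(E))$ has mean $(1+\Delta)/2$ under $P$ and mean $1/2$ under $P'$. If $\underline p<(1+\Delta)/2$, scaling this test down slightly would contradict the certificate. Thus $2\underline p-1\ge\Delta$, which gives
$$|F(\mathbf M)|\ge1-e^{-\lambda}\ge\frac{\lambda}{1+\lambda}\qquad\text{and}\qquad\lambda\le\ln N.\tag{14}$$

**Step 2: comparison with masking.** This step uses the erasure comparison of [21] and the link between contraction and Hellinger distance in [22]. We include the short argument.

Let $x$ be a single element of modality $i$ with any law, and let $y$ be its noisy version. For a centered function $u(y)$, put $\bar u(v)=\mathbb E[u\mid x=v]$. Cauchy–Schwarz gives
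$$(\bar u(v)-\bar u(v'))^2\le2D_i\big(\mathbb E[u^2\mid x=v]+\mathbb E[u^2\mid x=v']\big).$$
Averaging over two independent copies of $x$ gives $\operatorname{Var}\bar u(x)\le2D_i\operatorname{Var}u$. By the duality used in Lemma 1(c), every function $h(x)$ satisfies
$$\operatorname{Var}\mathbb E[h(x)\mid y]\le2D_i\operatorname{Var}h(x).\tag{15}$$

Put $\rho_*=\sum_i2\eta_iD_i\le16\theta_1\lambda$, and suppose that $\rho_*<1/30$. Let $Z_*$ reveal each element of modality $i$ independently with probability $2D_i$. We claim that every $h(\mathbf M)$ satisfies
$$\|\mathbb E[h\mid Y]\|\le\|\mathbb E[h\mid Z_*]\|.\tag{16}$$

Replace the noisy observations by masked ones, one element at a time. When replacing element $j$, condition on the other observations $O$ and apply (15) to $\mathbb E[h\mid O,x_j]$. The left side of (15) is the conditional variance explained by the noisy observation. The right side is exactly that explained by the masked one. So no replacement decreases the norm, and (16) follows.

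**Step 3: linearization.** Let $L$ be the orthogonal projection of $F$ onto the functions $\sum_ju_j(x_j)$ in $L^2(\mu)$, and put $h=F-L$.

Consider any fixed-size sub-sample $Z$ with $\rho\le1/30$, and let $u=\mathbb E[h\mid Z]$. By Theorem 1(a), $\mathbb E[u\mid\mathbf M]$ is within $17\rho\|u\|$ of an additive function. Since $h$ is orthogonal to all additive functions,
$$\|u\|^2=\mathbb E\big[h\,\mathbb E[u\mid\mathbf M]\big]\le17\rho\,\|h\|\,\|u\|.$$

Now pad each modality with constant dummy elements, which preserves (2). Let their number tend to infinity, with sampling fractions tending to $2D_i$. Then $\rho\to\rho_*$, and the law of the set of sampled real indices tends to that in $Z_*$. Hence $\|\mathbb E[h\mid Z_*]\|\le17\rho_*\|h\|$. By (16),
$$\|h\|^2=\mathbb E[h\,g(Y)]\le\|\mathbb E[h\mid Y]\|\le17\rho_*\|h\|.$$
If instead $\rho_*\ge1/30$, then $\|h\|\le1\le30\rho_*$. In both cases $\|h\|\le480\,\theta_1\lambda$.

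Finally, suppose that $\mathbf M$ has a certificate and $\operatorname{sign}L(\mathbf M)\ne G(\mathbf M)$. Then $|h(\mathbf M)|\ge|F(\mathbf M)|$. By (14) and Markov's inequality, this has probability at most $(480\,\theta_1(1+\lambda))^2\le(480\,\theta_1(1+\ln N))^2$. ∎

## Appendix D. Proof of Theorem 5

**Redundancy.** Under any pinning, the free elements of modality $i$ are still independent given $\xi_i$. If $\xi_i$ has conditional mean $e$, they have variance $1-\beta_i^2e^2$ and pairwise covariance $\beta_i^2(1-e^2)$. Each covariance thus lies between $0$ and $\beta_i^2$ times the variance. Every function of a sign is affine, so (2) holds with $\eta_i=1+n_i\beta_i^2=1+\kappa_i$.

**Late fusion.** A binary late-fusion classifier thresholds a score $\psi_1(\mathbf m_1)+\psi_2(\mathbf m_2)$. Draw $\mathbf m_1^+,\mathbf m_1^-,\mathbf m_2^+,\mathbf m_2^-$ independently, where the superscript is the value of $\xi_i$. The scores of the pairs $(+,+)$ and $(-,-)$ have the same sum as those of $(+,-)$ and $(-,+)$. So at least one of the four pairs is misclassified, and the accuracy is at most $3/4$.

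**Certification.** Let $\bar x_i$ be the mean of the elements of modality $i$. By Hoeffding's inequality, with probability at least $1-e^{-\kappa_1/8}-e^{-\kappa_2/8}\ge0.9$, we have $\xi_i\bar x_i\ge\beta_i/2$ for both $i$. On this event, the vote margin of the true label is
$$\xi_1\xi_2\,\bar x_1\bar x_2\ge\frac{\beta_1\beta_2}{4}=\frac1{4Q}\sqrt{\frac{\kappa_1\kappa_2}{r_1r_2}}\ge\frac4Q>2\Big(1-\big(1-\tfrac1Q\big)^2\Big).$$
The last expression is the right side of (1), so the correct label is certified.

On the same event, $\xi_i\sum_{j\in J_i}x_j\ge\sqrt{n_i\kappa_i}/2$. Each modification changes this sum by at most 2, which proves the claim about majority signs in Section 5.2. ∎
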